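# The Price of Confidence in Streaming Heavy-Tailed Variational Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study strongly monotone variational inequalities whose operator is observed through a stream with heavy-tailed noise. They include strongly convex estimation, saddle point problems and fixed point problems. Existing guarantees multiply the condition number $\kappa$ by $\ln(1/\delta)$, where $\delta$ is the failure probability. We show that the two can be added instead. If the noise has $p$-th moment at most $\sigma^p$, with $1<p\le2$, a streaming algorithm reduces the distance to the solution from $D$ to $\epsilon$ using

$$O\Big(\kappa\ln\frac D\epsilon+\ell\ln^8(2\ell)+\ell\Big(\frac{\sigma}{\mu\epsilon}\Big)^{\frac p{p-1}}\Big)$$

queries. Here $\mu$ is the monotonicity modulus, $\ell=k+\ln(2/\delta)$, and an adversary may replace any $k$ answers. The first and last terms are optimal up to constants.

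This gain requires monotonicity. Under quasi-strong monotonicity, the assumption used in earlier analyses, each unit of $\ell$ costs $\sqrt\kappa$ queries: we give an algorithm, and a lower bound of $\ell\kappa^{1/2-o(1)}$ for deterministic algorithms. On that class, heavy tails are polynomially harder than Gaussian noise. Our main tool is a lifting of monotone operators under which trajectories have polylogarithmic length, even when perturbed.

## 1 Introduction

Many statistical problems ask for a root of a vector field $G$ that can only be sampled. When $G$ is the gradient of a population risk, this is stochastic convex optimization. Saddle points, equilibria of games and fixed point equations give fields that are monotone but are not gradients. We consider such problems when the samples are heavy-tailed, arrive one at a time, and must be processed in memory nearly linear in the dimension.

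A central aim in this area is to keep the confidence parameter $\ln(1/\delta)$ from multiplying the other measures of difficulty. Das et al. [5] pursued this aim for the dimension. They showed that the statistical error of clipped SGD is governed by $\mathsf{Tr}(\Sigma)+\sqrt{\mathsf{Tr}(\Sigma)\|\Sigma\|_2}\ln(\ln(T)/\delta)$, where $\Sigma$ bounds the noise covariance. A second product remains in their bounds, and in all heavy-tailed bounds for variational inequalities that we know of: $\ln(1/\delta)$ multiplies the condition number. This paper determines when that product can be removed.

### 1.1 Additive and Multiplicative Confidence

Consider halving the distance $D$ to the solution when the noise variance is very small. Under Gaussian noise, the extragradient method needs $O(\kappa)$ queries, because every answer is accurate with high probability.

Under heavy tails, an event of probability $\delta$ can contain nearly $\ln(1/\delta)$ grossly wrong answers. One remedy repeats each query about $\ln(1/\delta)$ times. Another clips each step to length $D/\ln(1/\delta)$ and reduces the step size to match. Both lead to $\kappa\ln(1/\delta)$ queries.

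Nguyen, Ene and Nguyen [17] ask whether heavy-tailed noise is inherently harder than light-tailed noise. For variational inequalities, the answer differs between two classes that have the same noiseless complexity.

### 1.2 Related Work

**Table 1.** Query complexity under noise variance $\sigma^2$, with $\nu=\sigma/(\mu\epsilon)$ and $\ell=\ln(2/\delta)$. The upper bounds omit logarithms of $\kappa$, $\nu$, $\ell$ and $D/\epsilon$.

| Result | Operator | Queries |
|---|---|---|
| Clipped SGD [5] | gradient of a strongly convex function | $\gamma D/\epsilon+\nu^2\ell$, with $\gamma\gtrsim\kappa^{3/2}\ell+\kappa\ell^2$ |
| Clipped extragradient [11, 19] | quasi-strongly monotone | $\kappa\ell+\nu^2\ell$ |
| **Theorem 1** | strongly monotone | $\kappa+\ell+\nu^2\ell$ |
| **Theorem 3** | quasi-strongly monotone | $\kappa+\sqrt\kappa\,\ell+\nu^2\ell$ |
| **Theorem 4** (lower bound) | quasi-strongly monotone | $\kappa^{1/2-o(1)}\ell$ |

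**Variational Inequalities.** Stochastic mirror-prox [13] has a deterministic term free of $\delta$ under light tails. Gorbunov et al. [11] and Sadiev et al. [19] handle finite variance and finite $p$-th moments by clipping. Their deterministic terms carry the factor $\ln(1/\delta)$.

**Convex Minimization.** The same factor appears in proxBoost [6] and in the clipped methods of [5, 17]. Liu [15] and Zhang et al. [21] sharpen the statistical term for nonsmooth objectives. The latter attain its optimal form with unrestricted computation. The preprint [23] obtains a deterministic term free of $\delta$ for smooth objectives under an additional condition. These results concern gradient fields.

**Origins of the Techniques.** Our basic step follows Korpelevich [14] and Tseng [20]. Anchors at several scales appear in recursive regularization [1, 4] and nested Lookahead [3]. Theorem 5 is a nonlinear analogue of the smoothing of linear semigroups by subordination [8]. Path lengths of gradient flows are studied in [12].

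Our search over radii uses backtracking from search with errors [9, 18] and the majority selection of [16]. The lower bound uses an online version of sparse covers [2] and is related in spirit to approximate Sperner problems [10].

### 1.3 Contributions

**Additive Confidence for Monotone Operators.** We give a streaming algorithm whose deterministic term is the noiseless optimum $\kappa\ln(D/\epsilon)$ at every confidence level. Without noise, it keeps this rate when order $T/\ln^8T$ of its $T$ answers are arbitrary. We also treat operators that are merely monotone.

**A Square Root Law Without Monotonicity.** Under quasi-strong monotonicity we improve $\kappa\ell$ to $\kappa+\sqrt\kappa\,\ell$. We prove that the exponent $1/2$ is optimal for deterministic algorithms, with no restriction on memory or computation.

**Short Trajectories via Lifting.** We couple the iterate to logarithmically many of its own moving averages. The resulting flow has polylogarithmic length, and this property is stable under perturbations.

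## 2 Notation and Organization

Norms are Euclidean, $\Pi_{\mathcal K}$ is the projection onto $\mathcal K$, and $a_+=\max(a,0)$. We fix $p\in(1,2]$ and put $q=p/(p-1)$. The symbols $\lesssim$ and $\gtrsim$ hide constants depending only on $p$. The letters $C,c$ denote positive absolute constants that may change between lines.

Sections 3–5 give the model, results and applications. Sections 6–7 explain the method. The appendices contain the proofs.

## 3 Background and Problem Formulation

Let $\mathcal C\subseteq\mathbb R^d$ be closed and convex, and let $G:\mathcal C\to\mathbb R^d$ be $L$-Lipschitz. We seek $x^*\in\mathcal C$ such that

$$\langle G(x^*),x-x^*\rangle\ge0\qquad\forall x\in\mathcal C.\tag{VI}$$

We are given $x_0\in\mathcal C$ with $\|x_0-x^*\|\le D$. We use one of the following two assumptions and write $\kappa=L/\mu$.

**Assumption 1 (Strong Monotonicity).** For all $x,y\in\mathcal C$, $\langle G(x)-G(y),x-y\rangle\ge\mu\|x-y\|^2$.

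**Assumption 2 (Quasi-Strong Monotonicity).** For all $x\in\mathcal C$, $\langle G(x),x-x^*\rangle\ge\mu\|x-x^*\|^2$.

Assumption 1 implies Assumption 2. We call $G$ *monotone* if Assumption 1 holds with $\mu=0$. The oracle always satisfies the next assumption.

**Assumption 3 (Heavy Tails and Corruptions).** A query at $x\in\mathcal C$ generates $G(x)+\xi$. Conditionally on the past,

$$\mathbb E\xi=0,\qquad\mathbb E\|\xi\|^p\le\sigma^p,\qquad\sup_{\|v\|=1}\mathbb E|\langle\xi,v\rangle|^p\le s^p,$$

where $s\le\sigma$. An adversary who sees the past and the current sample may replace the answer by any vector, at most $k$ times in total.

One may always take $s=\sigma$. The covariance bound of [5] corresponds to $p=2$, $\sigma^2=\mathsf{Tr}(\Sigma)$ and $s^2=\|\Sigma\|_2$. All parameters are known, $\delta\in(0,1/2)$, and

$$\ell=k+\ln(2/\delta).$$

## 4 Results

Our algorithm keeps a lifted state $X=(X^{(0)},\dots,X^{(m)})\in(\mathbb R^d)^{m+1}$, with Hilbert norm

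$$\|X\|^2=\|X^{(0)}\|^2+\frac1m\sum_{j=1}^m\|X^{(j)}\|^2 .$$

Write $\iota v=(v,0,\dots,0)$. For $m\ge2$ define the linear map $M$ by

$$(MX)^{(j)}=2^{-j}\big(X^{(j)}-X^{(0)}\big)\quad(1\le j\le m),\qquad (MX)^{(0)}=-\frac1m\sum_{j=1}^m(MX)^{(j)}.$$

For $m=0$, set $X=X^{(0)}$ and $M=0$.

> **Algorithm 1: Lifted Clipped Extragradient (one stage)**
>
> **Input:** center $\bar x\in\mathcal C$, radius $R$, tolerance $\ell\ge1$, number of rounds $N$.
>
> Let $\mathcal K=\{x\in\mathcal C:\|x-\bar x\|\le R\}$ and $\Gamma=R/\ell$. Set $m=\lceil2\log_2N\rceil$, $\Lambda=\Gamma$ and $\eta=C_0\Lambda/(\mu N\Gamma)$. Start from $X_1=(\bar x,\dots,\bar x)$ and $u_0=0$.
>
> **For** $t=1,\dots,N$, with $z_t=X_t^{(0)}$:
> 1. Query $y_t'=\Pi_{\mathcal K}(z_t-u_{t-1})$ and receive $g_t'$.
> 2. Query $y_t=\Pi_{\mathcal K}(z_t-\eta g_t')$ and receive $g_t$.
> 3. Set $u_t=z_t-y_t$, $\ \Delta_t=\eta(g_t-g_t')$, $\ a_t=\|MX_t\|+\|u_t\|$ and $H_t=\Lambda+a_t$.
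> 4. Set $w_t=\frac{\Gamma}{4H_t}\big(1-\frac{4\|\Delta_t\|}{H_t}\big)_+$ and $V_t=MX_t+\iota(u_t+\Delta_t)$.
> 5. Set $X_{t+1}=X_t-w_tV_t$.
>
> **Output:** $\hat x=\sum_tw_ty_t/\sum_tw_t$, or $\bar x$ if all weights vanish.

The *plain* variant uses $m=0$, $y_t'=\Pi_{\mathcal K}(z_t)$ and $\Lambda=\Gamma\max\{1,C_1\ell^2/N\}$. Here $C_0$ and $C_1$ are large absolute constants.

### 4.1 Strongly Monotone Operators

For $R>0$ and $\nu=\sigma/(\mu R)$, define the statistical cost

$$\mathsf{Stat}(R,\ell)=\frac{\sigma^q+\ell\,\sigma s^{q-1}}{(\mu R)^q}+\ell\,\nu\ln^{6/p}(2+\ell\nu).$$

**Theorem 1 (Strongly Monotone Operators).** *Let Assumptions 1 and 3 hold, and let $\epsilon\le D/2$. A sequence of stages of Algorithm 1 returns $\hat x$ with $\|\hat x-x^*\|\le\epsilon$, with probability at least $1-\delta$, using*

$$T\lesssim\kappa\ln\frac D\epsilon+\ell\ln^8(2\ell)+\mathsf{Stat}(\epsilon,\ell)\tag{1}$$

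*queries. In particular,*

$$T\lesssim\kappa\ln\frac D\epsilon+\ell\ln^8(2\ell)+\ell\Big(\frac\sigma{\mu\epsilon}\Big)^q.\tag{2}$$

*The algorithm is deterministic and stores $O(d\ln(TD/\epsilon))$ real numbers.*

**Optimality.** The first term of (2) is necessary for deterministic first-order methods even without noise [22]. The last term is necessary for every algorithm when $s=\sigma\ge8\mu\epsilon$ and $\delta<1/4$ (Appendix B.4). More than $k$ queries are always needed.

**Comparison to Prior Works.** Relative to [11, 19], Theorem 1 replaces the product $\kappa\ln(D/\epsilon)\ln(1/\delta)$ by a sum. In the setting of [5, Theorem 1], the leading part of $\mathsf{Stat}(\epsilon,\ell)$ is

$$\frac{\mathsf{Tr}(\Sigma)+\sqrt{\mathsf{Tr}(\Sigma)\|\Sigma\|_2}\,\ln(2/\delta)}{\mu^2\epsilon^2}.$$

This is the statistical term of [5] without its $\ln\ln T$, now for operators that need not be gradients. The remaining part of $\mathsf{Stat}$ is of lower order in $1/\epsilon$ and does not involve $L$.

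### 4.2 Beyond Strong Monotonicity

**Theorem 2 (Monotone Operators).** *Let $\mathcal C=\mathbb R^d$, let $G$ be monotone, and let Assumption 3 hold. For $\epsilon\le LD/2$, put $S=\lceil\log_2(LD/\epsilon)\rceil$ and $\ell'=\ell+\ln S$. A sequence of stages returns $\hat x$ with $\|G(\hat x)\|\le10\epsilon$, with probability at least $1-\delta$, using*

$$T\lesssim\frac{LD}\epsilon+S\,\ell'\ln^7(2\ell')+S^{q+1}\ell'\Big(\frac\sigma\epsilon\Big)^q\quad\text{queries.}$$

**Theorem 3 (Quasi-Strongly Monotone Operators).** *Let Assumptions 2 and 3 hold. For $\epsilon\le D/2$, put $\ell'=\ell+\ln\lceil\log_2(D/\epsilon)\rceil$. A sequence of plain stages returns $\hat x$ with $\|\hat x-x^*\|\le\epsilon$, with probability at least $1-\delta$, using $O(d)$ memory and*

$$T\lesssim\big(\kappa+\sqrt\kappa\,\ell'\big)\ln\frac D\epsilon+\ell'\Big(\frac\sigma{\mu\epsilon}\Big)^q\quad\text{queries.}$$

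**Theorem 4 (Lower Bound).** *Fix $A\ge1$. Let $\kappa$ be sufficiently large, and let $1\le\ell\le\kappa^A$ be an integer. There is a dimension $d\le\sqrt\kappa$ with the following property. Suppose a deterministic algorithm making at most $T$ queries finds $x^*$ to accuracy $D/2$ for every $L$-Lipschitz operator on $\mathbb R^d$ satisfying Assumption 2, in either of these settings:*

1. *There is no noise, and there are $\ell$ corruptions.*
2. *There are no corruptions, $\mathbb E\|\xi\|^2\le(\mu D\kappa^{-A})^2$, and the failure probability is at most $e^{-\ell}$.*

*Then, for a constant $C_A$ depending only on $A$,*

$$T\ge\ell\sqrt\kappa\,\exp\big(-C_A\sqrt{\ln\kappa}\big).$$

*If the noise in setting 2 is Gaussian, $O(\kappa)$ queries suffice.*

**Remark.** Take $\ell\approx\kappa$ in setting 2. Gaussian noise costs $O(\kappa)$ queries under either structural assumption. Heavy-tailed noise costs $O(\kappa\ln^8\kappa)$ under Assumption 1, and $\kappa^{3/2-o(1)}$ under Assumption 2. Thus no sharper analysis of clipped extragradient under the hypotheses of [11, 19] can yield (2).

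## 5 Applications to Streaming Heavy-Tailed Problems

### 5.1 Saddle Point Problems

Let $f(x,y)$ have an $L$-Lipschitz gradient, and put $G=(\nabla_xf,-\nabla_yf)$. If $f$ is $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$, then $G$ satisfies Assumption 1. If $f$ is convex–concave, then $G$ is monotone.

**Corollary 1 (Heavy-Tailed Saddle Points).** *Under Assumption 3, the saddle point of a strongly convex–strongly concave $f$ over a product of closed convex sets can be found to accuracy $\epsilon$, with probability $1-\delta$, within the budget (1). For an unconstrained convex–concave $f$, Theorem 2 gives a point with $\|\nabla f\|\le10\epsilon$.*

### 5.2 Fixed Point Problems

If $F:\mathbb R^d\to\mathbb R^d$ is a $\rho$-contraction, then $G(x)=x-F(x)$ satisfies Assumption 1 with $\mu=1-\rho$ and $L=2$.

**Corollary 2 (Heavy-Tailed Fixed Points).** *If evaluations of $F$ satisfy Assumption 3, its fixed point can be found to accuracy $\epsilon\le D/2$, with probability $1-\delta$, using*

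$$T\lesssim\frac{\ln(D/\epsilon)}{1-\rho}+\ell\ln^8(2\ell)+\ell\Big(\frac\sigma{(1-\rho)\epsilon}\Big)^q\quad\text{evaluations.}$$

## 6 Short Trajectories via Multiscale Lifting

Let $Y:\mathbb R^d\to\mathbb R^d$ be *firmly nonexpansive*, meaning that

$$\langle Y(z)-Y(z'),z-z'\rangle\ge\|Y(z)-Y(z')\|^2 .$$

Suppose $Y(x^\circ)=0$. For $m\ge2$, define

$$B(X)=MX+\iota Y(X^{(0)}),\qquad X^\circ=(x^\circ,\dots,x^\circ).$$

Let $\Phi_\tau$ be the flow of $\dot X=-B(X)$. The following result is proved in Appendix F.

**Theorem 5 (Short Trajectories).**

*(a) Let $U(\tau)=\Phi_\tau X-\Phi_\tau X'$. For every $0<h\le2^m$,*

$$\|U(h)-U(0)\|^2\le72m^2\big(\|U(0)\|^2-\|U(h)\|^2\big).$$

*(b) There is a $219m^3$-Lipschitz function $\Psi\ge0$, with $\Psi(X^\circ)=0$, such that*

$$\frac{d}{d\tau}\Psi(\Phi_\tau X)\le-\|B(\Phi_\tau X)\|+2^{2-m}\|\Phi_\tau X-X^\circ\|.$$

By (b), a trajectory of duration $2^m$ has length $O(m^3)\|X-X^\circ\|$. Because $\Psi$ is Lipschitz, a displacement of size $\Gamma$ along the way adds only $O(m^3\Gamma)$ to this bound.

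## 7 Proof Sketch

Each round of Algorithm 1 moves the state by at most $R/\ell$. Thus $\ell$ wrong answers cause a total displacement of at most $R$. Unlike earlier methods, we do not shrink the step size $\eta$ by a factor $\ell$, so correct answers may also be clipped.

We regard clipping as a change of clock: round $t$ follows the flow for time $w_t$. A martingale argument shows that the output is accurate once $\sum_tw_t\gtrsim N$. It remains to show that the clock does not run too slowly. A strongly clipped correct round travels a distance of order $R/\ell$, so the number of such rounds is of order

$$\ell\cdot(\text{length of the trajectory})/R .$$

Without lifting, this length can be $\sqrt\kappa R$, as on a planar spiral with angular speed $\sqrt{\mu L}$. This explains Theorem 3. With lifting, Theorem 5 controls the length at a polylogarithmic cost, which gives Theorem 1.

Theorem 5 compares a trajectory with its own time shifts, so it uses monotonicity between pairs of points. Assumption 2 provides no such comparison. In Theorem 4 the adversary exploits this to keep nearly $\sqrt\kappa$ candidate solutions alive, while each answer contradicts only $\kappa^{o(1)}$ of them.

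## 8 Conclusion and Limitations

For monotone operators, confidence and conditioning can be paid for separately. Under quasi-strong monotonicity, deterministic algorithms must pay nearly $\sqrt\kappa$ queries per unit of confidence.

We do not know whether the factor $\ln^8(2\ell)$ can be removed, or whether Theorem 4 extends to randomized algorithms. When $s\ll\sigma$, our statistical term has the form found in [5], which is weaker than the sub-Gaussian form. Theorem 2 loses logarithms in its statistical term. The algorithm needs the problem parameters, and it does not exploit the acceleration available for gradient fields.

## References

[1] Z. Allen-Zhu. How to make the gradients small stochastically. NeurIPS, 2018.

[2] B. Awerbuch, D. Peleg. Sparse partitions. FOCS, 1990.

[3] T. Chavdarova, M. Pagliardini, S. Stich, F. Fleuret, M. Jaggi. Taming GANs with Lookahead-Minmax. ICLR, 2021.

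[4] L. Chen, L. Luo. Near-optimal algorithms for making the gradient small in stochastic minimax optimization. JMLR, 2024.

[5] A. Das, D. Nagaraj, S. Pal, A. S. Suggala, P. Varshney. Near-optimal streaming heavy-tailed statistical estimation with clipped SGD. NeurIPS, 2024.

[6] D. Davis, D. Drusvyatskiy, L. Xiao, J. Zhang. From low probability to high confidence in stochastic convex optimization. JMLR, 2021.

[7] L. Devroye, M. Lerasle, G. Lugosi, R. Oliveira. Sub-Gaussian mean estimators. Ann. Statist., 2016.

[8] N. Dungey. Subordinated discrete semigroups of operators. Trans. AMS, 2011.

[9] U. Feige, P. Raghavan, D. Peleg, E. Upfal. Computing with noisy information. SIAM J. Comput., 1994.

[10] R. Gao, M. Roghani, A. Rubinstein, A. Saberi. Hardness of approximate Sperner and applications to envy-free cake cutting. FOCS, 2024.

[11] E. Gorbunov, M. Danilova, D. Dobre, P. Dvurechensky, A. Gasnikov, G. Gidel. Clipped stochastic methods for variational inequalities with heavy-tailed noise. NeurIPS, 2022.

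[12] C. Gupta, S. Balakrishnan, A. Ramdas. Path length bounds for gradient descent and flow. JMLR, 2021.

[13] A. Juditsky, A. Nemirovski, C. Tauvel. Solving variational inequalities with stochastic mirror-prox algorithm. Stochastic Systems, 2011.

[14] G. Korpelevich. The extragradient method for finding saddle points and other problems. Ekonomika i Matematicheskie Metody, 1976.

[15] Z. Liu. Clipped gradient methods for nonsmooth convex optimization under heavy-tailed noise: A refined analysis. ICLR, 2026.

[16] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[17] T. D. Nguyen, A. Ene, H. L. Nguyen. Improved convergence in high probability of clipped gradient methods with heavy tails. arXiv:2304.01119.

[18] R. Rivest, A. Meyer, D. Kleitman, K. Winklmann, J. Spencer. Coping with errors in binary search procedures. JCSS, 1980.

[19] A. Sadiev et al. High-probability bounds for stochastic optimization and variational inequalities: The case of unbounded variance. ICML, 2023.

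[20] P. Tseng. A modified forward-backward splitting method for maximal monotone mappings. SIAM J. Control Optim., 2000.

[21] H. Zhang et al. Sharp high-probability statistical rates for heavy-tailed nonsmooth convex optimization. arXiv:2610.00260.

[22] J. Zhang, M. Hong, S. Zhang. On lower iteration complexity bounds for the convex concave saddle point problems. Math. Program., 2022.

[23] Descending Everest, Part IV: Oracle complexity of convex stochastic optimization under $(L_0,L_1)$-smoothness. arXiv:2612.10111.

## Appendix A. Preliminaries

Within a stage, $\ell$ denotes its tolerance, and probabilities are conditional on its start. The constants $C,c$ never depend on $C_0$ or $C_1$.

The map $M$ is self-adjoint and $MX^\circ=0$. For $m\ge2$,

$$\langle MX,X\rangle=\frac1m\sum_{j=1}^m2^{-j}\|X^{(0)}-X^{(j)}\|^2\le\|X\|^2.$$

Hence $\langle MX,X\rangle\ge\|MX\|^2$. Writing $\delta X,\delta Y,\delta B$ for differences between two states, we obtain

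$$\langle\delta B,\delta X\rangle\ge\langle M\delta X,\delta X\rangle+\|\delta Y\|^2\ge\tfrac12\|\delta B\|^2.\tag{3}$$

So $B$ is monotone and $2$-Lipschitz. Its flow is nonexpansive, and the speed $\|B(\Phi_\tau X)\|$ is nonincreasing. Consequently

$$\|B(\Phi_\tau X)-B(X)\|\le2\tau\|B(X)\|.\tag{4}$$

In Algorithm 1, $w_t>0$ implies $\|\Delta_t\|<H_t/4$. Whatever the answers,

$$w_t\le\frac\Gamma{4\Lambda}\le\frac14,\qquad\|X_{t+1}-X_t\|\le w_t(a_t+\|\Delta_t\|)\le\frac\Gamma3.\tag{5}$$

**Lemma 1.** *Let $h_1,\dots,h_N$ be adapted, with $|h_t|\le1$ and $\mathbb E[h_t+h_t^2\mid\mathcal F_{t-1}]\le\beta$. For $\ell\ge1$, we have $\sum_th_t\le N\beta+2\ell$ with probability at least $1-e^{-\ell}/2$.*

*Proof.* Since $e^x\le1+x+x^2$ on $[-1,1]$, we have $\mathbb E\exp(\sum_th_t)\le e^{N\beta}$. Apply Markov's inequality. ∎

Put

$$\theta=\frac{\eta\sigma}\Lambda=\frac{C_0\ell\sigma}{\mu RN},\qquad\theta_s=\frac{\eta s}\Lambda\le\theta,\qquad Q_t=w_t\big(3\|\Delta_t\|^2-\tfrac38a_t^2\big).$$

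Suppose $w_t>0$. If $a_t\ge3\Lambda$, then $\|\Delta_t\|\le a_t/3$ and $Q_t\le0$. Otherwise $\|\Delta_t\|\le\Lambda$. Therefore

$$Q_t\le\frac\Gamma\Lambda\min(\|\Delta_t\|,\Lambda)^2.\tag{6}$$

**Lemma 2 (Energy Inequality).** *Consider either variant of Algorithm 1. Let $x^\circ\in\mathcal K$ satisfy $\langle G(y),y-x^\circ\rangle\ge\mu\|y-x^\circ\|^2$ on $\mathcal K$. Suppose $N\ge C_0\ell$ and $N\theta_s\theta^{p-1}\le\ell$. Outside an event of probability $e^{-\ell}/2$, if at most $\ell$ answers are corrupted, then*

$$2\eta\mu\sum_tw_t\|y_t-x^\circ\|^2\le CR^2+\sum_tQ_t.$$

*Proof.* Let $v_t=u_t+\Delta_t$. Then

$$\langle V_t,X_t-X^\circ\rangle\ge\langle v_t,y_t-x^\circ\rangle+\|MX_t\|^2+\tfrac34\|u_t\|^2-\|\Delta_t\|^2.$$

Also $w_t\|V_t\|^2\le\frac34(\|MX_t\|^2+\|u_t\|^2+\|\Delta_t\|^2)$. Expanding the update gives

$$\|X_{t+1}-X^\circ\|^2\le\|X_t-X^\circ\|^2-2w_t\langle v_t,y_t-x^\circ\rangle+Q_t.\tag{7}$$

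Let $\xi_t$ be the noise of the second query of round $t$. The vector $v_t-\eta g_t=z_t-\eta g_t'-y_t$ lies in the normal cone of $\mathcal K$ at $y_t$. So if $g_t$ is uncorrupted,

$$\langle v_t,y_t-x^\circ\rangle\ge\eta\mu\|y_t-x^\circ\|^2+\eta\langle\xi_t,y_t-x^\circ\rangle.\tag{8}$$

In every round, $\eta\mu w_t\|y_t-x^\circ\|^2\le C_0R^2/N\le\Gamma R$. Together with (5), this gives

$$w_t\langle v_t,y_t-x^\circ\rangle\ge\eta\mu w_t\|y_t-x^\circ\|^2-2\Gamma R.\tag{9}$$

Condition on the history just before $\xi_t$ is drawn. This fixes $y_t$, $H_t$ and $\bar\Delta=\eta(G(y_t)-g_t')$. Let $\chi(\xi)$ be the value of $w_t$ when $\Delta_t=\bar\Delta+\eta\xi$. We define $h_t$ in two cases.

*Case 1: $\|\bar\Delta\|\le H_t/2$.* Set

$$h_t=\frac{\chi(\xi_t)\,\eta\langle\xi_t,x^\circ-y_t\rangle}{2\Gamma R}.$$

If $\chi(\xi_t)>0$, then $\eta\|\xi_t\|\le H_t$, so $|h_t|\le1/4$. Hence $\mathbb Eh_t^2\le\mathbb E|h_t|^p\le\theta_s^p$. Moreover,

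$$|\chi(\xi)-\chi(0)|\le\frac\Gamma\Lambda\min\Big(1,\frac{\eta\|\xi\|}\Lambda\Big).$$

Since $\mathbb E\xi_t=0$ and $q\ge p$, Hölder's inequality gives $\mathbb Eh_t\le\theta_s(\theta^p)^{1/q}=\theta_s\theta^{p-1}$.

*Case 2: $\|\bar\Delta\|>H_t/2$.* Set $h_t=\mathbf 1\{\chi(\xi_t)>0\}$. If $h_t=1$, the component of $\eta\xi_t$ along $\bar\Delta$ has size at least $\Lambda/4$. Thus $\mathbb Eh_t\le(4\theta_s)^p$.

By (8) and (9), in both cases

$$w_t\langle v_t,y_t-x^\circ\rangle\ge\eta\mu w_t\|y_t-x^\circ\|^2-2\Gamma Rh_t-3\Gamma R\,\mathbf 1\{g_t\text{ is corrupted}\}.$$

Lemma 1 gives $\sum_th_t\le C\ell$ outside an event of probability $e^{-\ell}/2$. Sum (7), using $\Gamma\ell=R$ and $\|X_1-X^\circ\|^2\le2R^2$. ∎

## Appendix B. Analysis for Strongly Monotone Operators

Let $x^\circ$ be the unique solution of the variational inequality on $\mathcal K$.

**Proposition 1 (One Stage).** *Let Assumptions 1 and 3 hold. For a large constant $C_p$ depending only on $p$, take*

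$$N=\Big\lceil C_p\big(\kappa+\ell\ln^7(2\ell)+\mathsf{Stat}(R,\ell)\big)\Big\rceil.$$

*Outside an event of probability $e^{-\ell}$, if at most $\ell$ answers of the stage are corrupted, then $\|\hat x-x^\circ\|\le R/8$.*

### B.1 Control of the Clock

Define the capped errors

$$e_t=\min\{2R,\eta\|g_t-G(y_t)\|\},\qquad e_t'=\min\{2R,\eta\|g_t'-G(y_t')\|\}.$$

Let $\psi(x)=\Gamma^2\ln(1+x/\Gamma^2)$, and put

$$Z=\Gamma R+\sum_t\big(\psi(e_t^2)+\psi(e_t'^2)\big).$$

The function $\psi$ is increasing, concave and subadditive. It satisfies

$$\tfrac12\min(x,\Gamma^2)\le\psi(x)\le\min(x,\Gamma\sqrt x),\qquad\psi(x)-\psi(x/2)\ge\tfrac14\min(x,\Gamma^2).\tag{10}$$

**Lemma 3.** *Let $G$ be monotone and $\alpha:=\eta L\le1/200$. For arbitrary answers, $\sum_t\min(\|\Delta_t\|,\Gamma)^2\le CZ$. There is an absolute $c_1>0$ such that $Z\le c_1N\Gamma^2/m^6$ implies $\sum_tw_t\ge N/100$.*

*Proof.* Let $J(z)$ be the fixed point of the $\alpha$-contraction $y\mapsto\Pi_{\mathcal K}(z-\eta G(y))$, and let $Y(z)=z-J(z)$. The vector $Y(z)-\eta G(J(z))$ is normal to $\mathcal K$ at $J(z)$. Monotonicity therefore gives $\langle\delta Y,\delta J\rangle\ge0$. Thus $Y$ is firmly nonexpansive, and $Y(x^\circ)=0$.

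Let $B$ be the lift of $Y$, and write

$$B_t=B(X_t),\qquad b_t=\|B_t\|,\qquad\phi_t=\sqrt{\Gamma^2+b_t^2},\qquad\gamma_t=\langle B_{t+1}-B_t,X_{t+1}-X_t\rangle^{1/2}.$$

Finally, put

$$r_t=\alpha\|y_t'-J(z_t)\|,\qquad\varepsilon_t=\min\{\Gamma,\ r_t+e_t+e_t'\}.$$

Call round $t$ *good* if $\varepsilon_t\le\Gamma/16$, and *bad* otherwise.

**Step 1: Good rounds follow $B$.** Since $\mathcal K$ has diameter at most $2R$, every round satisfies

$$\|u_t-Y(z_t)\|=\|y_t-J(z_t)\|\le r_t+e_t'.\tag{11}$$

In a good round the caps on $e_t,e_t'$ are inactive, so

$$\|\Delta_t\|\le e_t+e_t'+\alpha\|y_t-y_t'\|\le2\varepsilon_t,\qquad\|V_t-B_t\|\le3\varepsilon_t.\tag{12}$$

In particular $\Gamma/(8H_t)\le w_t\le\Gamma/(4H_t)$.

The components $j\ge1$ of $MX$ and $B(X)$ agree, and $(MX)^{(0)}$ is minus their average. Hence $\|MX_t\|$ and $\|Y(z_t)\|$ are each at most $\sqrt2\,b_t$, while their sum is at least $b_t$. In a good round this gives $\phi_t/2\le H_t\le4\phi_t$, and therefore

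$$\Gamma/32\le w_t\phi_t\le\Gamma/2.\tag{13}$$

**Step 2: The warm start tracks $J$.** By (3), $\|Y(z_{t+1})-Y(z_t)\|\le\gamma_t$. With (11),

$$r_{t+1}\le\alpha\|Y(z_{t+1})-u_t\|\le\alpha(r_t+e_t'+\gamma_t).$$

It follows that $\psi(r_{t+1}^2)\le\psi(r_t^2/2)+\psi(e_t'^2)+3\alpha^2\gamma_t^2$. Summing with (10) and $r_1\le2R$ gives

$$\sum_t\min(r_t,\Gamma)^2\le8Z+12\alpha^2\sum_t\gamma_t^2 .$$

Consequently

$$\sum_t\varepsilon_t^2\le CZ+36\alpha^2\sum_t\gamma_t^2.\tag{14}$$

**Step 3: The velocity changes slowly.** By (3), $\|B_{t+1}-B_t\|^2\le2\gamma_t^2$. In a good round, (12) gives

$$\begin{aligned}\gamma_t^2&=\tfrac{w_t}2\big(b_t^2-b_{t+1}^2+\|B_{t+1}-B_t\|^2\big)+w_t\langle B_{t+1}-B_t,B_t-V_t\rangle\\&\le\tfrac{w_t}2(b_t^2-b_{t+1}^2)+\tfrac12\gamma_t^2+2\varepsilon_t^2.\end{aligned}$$

Thus

$$\gamma_t^2\le\lambda_t\Gamma(\phi_t-\phi_{t+1})+4\varepsilon_t^2,\qquad\lambda_t=w_t(\phi_t+\phi_{t+1})/\Gamma .$$

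By (5), $|\phi_{t+1}-\phi_t|\le2\Gamma/3$ in every round. So (13) yields $1/32\le\lambda_t\le3/2$. Dividing by $\lambda_t$ gives

$$\tfrac23\gamma_t^2\le\Gamma(\phi_t-\phi_{t+1})+256\,\varepsilon_t^2.$$

This also holds in a bad round, because there $\gamma_t^2\le2\Gamma^2/9$ and $256\varepsilon_t^2\ge\Gamma^2$.

Since $\phi_1-\phi_{N+1}\le b_1\le3R$, summing gives $\sum_t\gamma_t^2\le5\Gamma R+384\sum_t\varepsilon_t^2$. As $36\cdot384\,\alpha^2<1/2$, combining this with (14) yields

$$\sum_t(\gamma_t^2+\varepsilon_t^2)\le CZ.\tag{15}$$

In every round $\min(\|\Delta_t\|,\Gamma)\le16\varepsilon_t$, which proves the first claim.

**Step 4: The trajectory is short.** In a good round, let $X(\tau)=X_t-\tau V_t$ for $0\le\tau\le w_t$. By (3) and monotonicity along this segment,

$$\|B(X(\tau))-B_t\|^2\le2\langle B(X(\tau))-B_t,X(\tau)-X_t\rangle\le2\gamma_t^2.$$

Monotonicity also bounds the rate of increase of $\|X(\tau)-\Phi_\tau X_t\|$ by $\|B(X(\tau))-V_t\|$. Hence

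$$\|X_{t+1}-\Phi_{w_t}X_t\|\le w_t(\sqrt2\gamma_t+3\varepsilon_t)\le\gamma_t+\varepsilon_t.$$

Theorem 5(b), inequality (4) and $w_t\le1/4$ now give

$$\Psi(X_{t+1})\le\Psi(X_t)-\tfrac12w_tb_t+2^{-m}\|X_t-X^\circ\|+Cm^3(\gamma_t+\varepsilon_t).$$

In a bad round, (5) gives $\Psi(X_{t+1})\le\Psi(X_t)+Cm^3\varepsilon_t$.

We have $\|X_t-X^\circ\|\le2R+N\Gamma$ and $2^m\ge N^2$. So the terms containing $2^{-m}$ sum to at most $3R$. By (15) and Cauchy–Schwarz,

$$\sum_{t\text{ good}}w_tb_t\le Cm^3\big(R+\sqrt{NZ}\big)\le C\sqrt{c_1}\,N\Gamma,$$

where the last step uses $R\le Z/\Gamma$ and the hypothesis on $Z$.

By (15), at most $CZ/\Gamma^2\le N/2$ rounds are bad when $c_1$ is small. By (13), good rounds satisfy $w_t\ge1/32-w_tb_t/\Gamma$. Therefore

$$\sum_tw_t\ge N/64-C\sqrt{c_1}\,N\ge N/100.\qquad∎$$

### B.2 Proof of Proposition 1

Once $C_0$ is fixed, a large enough $C_p$ ensures

$$\eta L\le\tfrac1{200},\quad N\ge C_0\ell,\quad N\theta_s\theta^{p-1}\le\ell,\quad N\theta^p\le\ell^2,\quad\theta^p+\frac{\ell\ln(2\ell)}N\le\frac c{m^6},\tag{16}$$

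for any prescribed $c>0$. Indeed, with $\nu=\sigma/(\mu R)$:

- The third condition says $N\ge C_0^q\,\ell\sigma s^{q-1}/(\mu R)^q$.
- The fourth follows from $N\ge(C_0\nu)^q$.
- The fifth holds when $N$ exceeds a large multiple of $\ell\nu\ln^{6/p}(2+\ell\nu)+\ell\ln^7(2\ell)$.

Each $\psi$-term of $Z$ is at most $\psi(4R^2)\le3\Gamma^2\ln(2\ell)$. Computed from the sample before corruption, it has conditional mean at most $\Gamma^2\theta^p$, by (10). Apply Lemma 1 to these $2N$ uncorrupted terms divided by their upper bound, and add the contribution of at most $\ell$ corruptions. Outside an event of probability $e^{-\ell}/2$,

$$Z\le C\Gamma^2\big(N\theta^p+\ell\ln(2\ell)\big).$$

By (16), $Z\le CR^2$ and $Z\le c_1N\Gamma^2/m^6$. Lemma 3 and (6) then give $\sum_tQ_t\le CR^2$ and $\sum_tw_t\ge N/100$. By Lemma 2 and Jensen's inequality,

$$\|\hat x-x^\circ\|^2\le\frac{CR^2}{\eta\mu N}=\frac{CR^2}{C_0}.$$

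Choose $C_0\ge64C$. ∎

### B.3 Proof of Theorem 1

Here $\ell=k+\ln(2/\delta)$ again. Put

$$S=\lceil\log_2(D/\epsilon)\rceil,\qquad R_0=S\epsilon,\qquad\ell_0=40+\ell/S.$$

Call a stage *successful* if $\|\hat x-x^\circ\|\le R/8$.

**Phase I.** Start with $x=x_0$ and the smallest $R=2^iR_0\ge2D$ with integer $i\ge0$. Repeat the following $40S$ times:

1. Store $x$, and run a stage with center $x$, radius $R$ and tolerance $\ell_0$.
2. If $\|\hat x-x\|\le3R/4$, *accept*: set $x\leftarrow\hat x$ and $R\leftarrow\max(R/2,R_0)$.
3. Otherwise set $R\leftarrow2R$.

At most $k/\ell_0\le S$ stages contain more than $\ell_0$ corruptions. The probability that at least $S$ stages meet the exceptional event of Proposition 1 is at most $2^{40S}e^{-\ell_0S}\le e^{-\ell}$. We may therefore assume that at most $2S$ stages fail.

Let $j\ge0$ be the least integer with $\|x-x^*\|\le2^{j-1}R$. Define the *score* as $\log_2(R/R_0)+2j$. Initially it is at most $S+1$. It changes as follows.

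- If a successful stage accepts, then $\|x^\circ-x\|<R$. The ball constraint is inactive, so $x^\circ=x^*$ and the new $j$ is zero.
- If a successful stage rejects, then $j\ge1$. Indeed, $j=0$ would give $x^\circ=x^*$ and $\|\hat x-x\|\le5R/8$. Doubling $R$ lowers $j$ by one.
- A failed stage moves $x$ by at most $R$ and changes $R$ by a factor of at most two. It raises the score by at most $6$.

Thus a successful stage lowers a positive score by at least one and preserves a zero score. At most $(S+1)+7\cdot2S<20S$ stages begin with a positive score. More than half of the stored points therefore lie within $R_0/2$ of $x^*$.

Select a stored point that is within $R_0$ of more than half of the stored points. Such a point exists, and it lies within $3R_0/2$ of $x^*$.

**Phase II.** Let $I=\lceil\log_2(2S)\rceil$. For $i=I,\dots,1$, run a stage from the current point with radius $2^i\epsilon$ and tolerance $\ell+i$, and move to its output. All these stages succeed except with probability $\sum_ie^{-\ell-i}\le e^{-\ell}$. By induction every ball contains $x^*$, and the final error is at most $\epsilon$. The total failure probability is at most $2e^{-\ell}\le\delta$.

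**Cost.** For $\lambda\ge1$,

$$\mathsf{Stat}(\lambda R,\ell)\le\lambda^{-1}\mathsf{Stat}(R,\ell),\qquad\mathsf{Stat}(R,\lambda\ell)\le\lambda^7\mathsf{Stat}(R,\ell).$$

Since $\ell_0\le41\ell$, Phase I costs $\lesssim\kappa S+\ell\ln^7(2\ell)+\mathsf{Stat}(\epsilon,\ell)$. Phase II costs

$$\lesssim\kappa I+I(\ell+I)\ln^7\big(2(\ell+I)\big)+\mathsf{Stat}(\epsilon,\ell).$$

The middle term is $O(\ell\ln^8(2\ell))$ if $S\le\ell^2$, and $O(S)$ otherwise. This proves (1).

Young's inequality gives $\nu\ln^{6/p}(2+\ell\nu)\le\nu^q+\ln^6(2+\ell\nu)$. Hence

$$\mathsf{Stat}(R,\ell)\lesssim\ell\nu^q+\ell\ln^6(2\ell),\tag{17}$$

which proves (2). The algorithm stores $O(m+S)$ vectors. ∎

### B.4 Necessity of the Statistical Term

This is the standard two-point argument; see [7]. Let $d=1$, $x_0=0$, $G_\pm(x)=\mu(x\mp2\epsilon)$ and $\beta=(4\mu\epsilon/\sigma)^q\le1/4$. The oracle returns $\mu x$ with probability $1-\beta$, and $\mu x\mp2\mu\epsilon/\beta$ otherwise. It is unbiased, and its centered $p$-th moment is at most $\sigma^p$.

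With probability at least $e^{-2\beta T}$, no answer reveals the sign. Hence $\delta\ge e^{-2\beta T}/2$. If $T\le k/(2\beta)$, then with probability at least $1/2$ the adversary can erase every revealing answer, which forces $\delta\ge1/4$. For $\delta<1/4$, these two facts give $T\gtrsim\ell/\beta$.

## Appendix C. Analysis for Monotone Operators

*Proof of Theorem 2.* We use recursive regularization [1, 4]. For $0\le j\le S$, put

$$\lambda_j=\frac{2^j\epsilon}D,\qquad R_j=D\Big(4^{-j}+\frac{2^{-j}}S\Big),\qquad G_j(x)=G(x)+\sum_{i\le j}\lambda_i(x-x_i).$$

For $j<S$, let $x_{j+1}$ be the output of a stage for $G_j$ with center $x_j$, radius $R_j$ and tolerance $\ell'$. The operator $G_j$ is $\lambda_j$-strongly monotone and $(L+2\lambda_j)$-Lipschitz. All stages succeed with probability at least $1-\delta$. Let $x_j^*$ be the zero of $G_j$.

If a monotone $F$ has a zero $\bar z$, and $z$ is the zero of $F+\lambda(\cdot-x)$, then $\langle x-z,z-\bar z\rangle\ge0$. Hence $\|x-z\|\le\|x-\bar z\|$. This gives $\|x_0-x_0^*\|\le R_0$ and, inductively,

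$$\|x_{j+1}-x_{j+1}^*\|\le\|x_{j+1}-x_j^*\|\le R_j/8\le R_{j+1}.$$

Since $\|x_{j+1}-x_j\|\le R_j$ and $R_{j+1}\le R_j/2$, we have $\|x_S^*-x_i\|\le2R_i$. Using $L\le\lambda_S$,

$$\|G(x_S)\|\le LR_S+2\sum_{i\le S}\lambda_iR_i\le10\epsilon.$$

Finally, $\sum_jL/\lambda_j\le2LD/\epsilon$ and $\lambda_jR_j\ge\epsilon/S$. Proposition 1 and (17) give the query bound. ∎

## Appendix D. Analysis for Quasi-Strongly Monotone Operators

*Proof of Theorem 3.* Take $s=\sigma$. Consider a plain stage with $x^\circ=x^*\in\mathcal K$ and

$$N=\Big\lceil C_p\big(\kappa+\sqrt\kappa\,\ell+\ell(\sigma/\mu R)^q\big)\Big\rceil.$$

For large $C_p$ we have $\eta L\le1/16$, $N\theta^p\le\ell$ and $\Lambda\le R$, and Lemma 2 applies.

In this appendix, let

$$\varepsilon_t=\min\big\{\Lambda,\ \eta\|g_t-G(y_t)\|+\eta\|g_t'-G(y_t')\|\big\},$$

and call a round good if $\varepsilon_t\le\Lambda/16$. Apply Lemma 1 to the $2N$ variables $\min(1,\eta\|\xi\|/\Lambda)^2$, and add at most $\ell$ corruptions. Outside an event of probability $e^{-\ell}/2$, we get $\sum_t\varepsilon_t^2\le C\Lambda^2\ell$. In particular, at most $C\ell\le N/4$ rounds are bad.

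Since $y_t\in\mathcal K$, we have $\|y_t-y_t'\|\le\|y_t-z_t\|=a_t$. In a good round, $\|\Delta_t\|\le a_t/16+\varepsilon_t\le H_t/16$. Therefore

$$w_t\ge\frac\Gamma{8H_t},\qquad Q_t\le-\tfrac13w_ta_t^2+\frac{2\Gamma}\Lambda\varepsilon_t^2.$$

In a bad round, (6) gives $Q_t\le256(\Gamma/\Lambda)\varepsilon_t^2$. As $\Gamma\Lambda\ell\le R^2$, Lemma 2 yields

$$2\eta\mu\sum_tw_t\|y_t-x^*\|^2+\tfrac13\sum_{t\text{ good}}w_ta_t^2\le CR^2.\tag{18}$$

A good round with $a_t\ge\Lambda$ has $w_ta_t^2\ge\Gamma\Lambda/16\ge C_1R^2/(16N)$. For large $C_1$, (18) allows at most $N/4$ such rounds. So at least $N/2$ rounds have $w_t\ge\Gamma/(16\Lambda)$, and $\eta\mu\sum_tw_t\ge C_0/32$. For large $C_0$, (18) gives $\|\hat x-x^*\|\le R/8$.

Run $\lceil\log_2(D/\epsilon)\rceil$ stages with radii $D,D/2,\dots$ and tolerance $\ell'$. A union bound and a geometric sum finish the proof. ∎

## Appendix E. The Lower Bound

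### E.1 An Online Sparse Partition of Unity

**Lemma 4.** *Let $j\ge2$ be an integer and $r>0$. Put $h_*=\lfloor\log_jT_0\rfloor$ and $K=j(h_*+1)$. At most $T_0$ points $x_1,x_2,\dots$ of $\mathbb R^d$ arrive one at a time. One can assign to each $x_t$, on arrival, a probability measure $P_t$ on $\{x_1,\dots,x_t\}$ such that:*

1. *$P_t$ has at most $K$ atoms, all within distance $r$ of $x_t$.*
2. *$\|P_t-P_{t'}\|_1\le8K7^{h_*}\|x_t-x_{t'}\|/r$ for all $t,t'$.*

*Proof.* Put $\rho_h=7^{h-h_*}r/2$. We maintain a list of centers, ordered by creation time, each with a level $h\ge0$. For a center $b$ of level $h$, let $D_b(x)$ be the distance from $x$ to the $j$-th nearest level-$h$ center older than $b$. Set $D_b=\infty$ if there are fewer than $j$ such centers. Define

$$\varphi_b(x)=\Big(\min\Big\{1,\ 2-\frac{\|x-b\|}{\rho_h},\ \frac{D_b(x)}{\rho_h}-2\Big\}\Big)_+.$$

This function is $1/\rho_0$-Lipschitz and never changes after $b$ is created.

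At any $x$, at most $j$ centers of a given level have $\varphi_b(x)>0$. Otherwise the youngest of them would have $D_b(x)<2\rho_h$.

When $x$ arrives, do nothing if some $\varphi_b(x)=1$. Otherwise, take the least $h$ for which fewer than $j$ level-$h$ centers lie within $3\rho_h$ of $x$, and make $x$ a center of level $h$. Its function equals one at $x$.

In the latter case, every existing level-$h$ center has $D_b(x)>3\rho_h$ and $\varphi_b(x)<1$. This forces $\|x-b\|>\rho_h$. So level-$h$ centers are more than $\rho_h$ apart.

We claim that each level-$h$ center has at least $j^h$ arrived points within distance $\rho_h/2$. This is clear for $h=0$. A level-$(h+1)$ center has $j$ level-$h$ centers within $3\rho_h$. Their balls of radius $\rho_h/2$ are disjoint and lie within $7\rho_h/2=\rho_{h+1}/2$ of it. The claim follows by induction, so no level exceeds $h_*$.

Give the center $b$ the mass

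$$P_t(b)=\max_{b'\preceq b}\varphi_{b'}(x_t)-\max_{b'\prec b}\varphi_{b'}(x_t),$$

where $\prec$ is the order of creation and an empty maximum is zero. These masses sum to one, and later centers receive mass zero. Thus the same formula holds for every $t$ with the final list.

Positive mass requires $\varphi_b(x_t)>0$, which proves property 1. Each mass is a $2/\rho_0$-Lipschitz function of the point, and at most $2K$ masses are nonzero at $x_t$ or $x_{t'}$. This proves property 2. ∎

### E.2 Proof of Theorem 4

By scaling, take $\mu=D=1$ and $x_0=0$. We may assume $T\le T_0:=\kappa^{A+1}$. Let $j=\lceil e^{\sqrt{\ln\kappa}}\rceil$, so that $K7^{h_*}=\exp(O_A(\sqrt{\ln\kappa}))$. Put

$$d=\Big\lfloor\sqrt{\kappa/(600K7^{h_*})}\Big\rfloor\ge3,\qquad r=\frac1{4d}.$$

The candidate solutions are the basis vectors $\mathbf e_1,\dots,\mathbf e_d$.

**The Transcript.** Apply Lemma 4 to the algorithm's queries. Color each center by the first index of its largest coordinate. Let $\pi_t\in\mathbb R^d$ be the distribution of the color under $P_t$. Answer the query $x_t$ with

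$$g_t=2x_t+F_t,\qquad F_t=4d\,(\pi_t-\mathbf 1/d).$$

Then $\|F_t\|\le4d$ and $\|F_t-F_{t'}\|\le128d^2K7^{h_*}\|x_t-x_{t'}\|$.

Every color $i'$ in the support of $\pi_t$ satisfies

$$x_{t,i'}\ge\max_ax_{t,a}-\frac1{2d}.\tag{19}$$

Call query $t$ *honest for $i$* if $\pi_{t,i}=0$. For such a query, (19) gives

$$\langle F_t,x_t-\mathbf e_i\rangle=4d\Big(\langle\pi_t,x_t\rangle-\frac1d\sum_ax_{t,a}+\frac1d\Big)\ge2.$$

Also $\langle2x,x-\mathbf e_i\rangle\ge\|x-\mathbf e_i\|^2-1$. Hence

$$\langle g_t,x_t-\mathbf e_i\rangle\ge\|x_t-\mathbf e_i\|^2.\tag{20}$$

Moreover, (19) holds for some $i'\ne i$, which implies $\|x_t-\mathbf e_i\|\ge1/2$.

**The Operators.** Fix $i$. Prescribe $F(x_t)=F_t$ at the queries honest for $i$, and $F(\mathbf e_i)=-2\mathbf e_i$. The added point preserves the Lipschitz bound, since

$$\|F_t+2\mathbf e_i\|\le(8d+4)\|x_t-\mathbf e_i\|.$$

By Kirszbraun's theorem, a Lipschitz map from a subset of $\mathbb R^d$ into $\mathbb R^d$ extends to $\mathbb R^d$ with the same constant. Extend $F$, and project its values onto the ball of radius $4d$.

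The map $\tilde G(x)=2x+F(x)$ vanishes at $\mathbf e_i$ and has Lipschitz constant at most $L_0=130d^2K7^{h_*}$. For $x\ne\mathbf e_i$, define

$$n(x)=\frac{x-\mathbf e_i}{\|x-\mathbf e_i\|},\qquad\zeta(x)=\big(\|x-\mathbf e_i\|-\langle\tilde G(x),n(x)\rangle\big)_+,\qquad G_i=\tilde G+\zeta n.$$

Set $G_i(\mathbf e_i)=0$. Then $G_i$ satisfies Assumption 2 with solution $\mathbf e_i$. By (20), it agrees with every answer that is honest for $i$.

The derivative of $n$ has norm at most $1/\|x-\mathbf e_i\|$, while $\|\tilde G(x)\|\le L_0\|x-\mathbf e_i\|$. Thus $\zeta$ is $(1+2L_0)$-Lipschitz and is at most $(1+L_0)\|x-\mathbf e_i\|$. It follows that $G_i$ has Lipschitz constant at most $4L_0+2\le\kappa$.

Finally, $\tilde G(x)=2(x-\mathbf e_i)+2\mathbf e_i+F(x)$ gives $\zeta\le4d+2$. So $\|g_t-G_i(x_t)\|\le13d$ for every $t$.

**Setting 1.** Each query is dishonest for at most $K$ indices. So at least two indices each have at most $2KT/d$ dishonest queries. The output is farther than $1/2$ from at least one of the two corresponding solutions; call it $\mathbf e_i$.

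The transcript can be produced from $G_i$ with at most $2KT/d$ corruptions. Correctness therefore requires $T>\ell d/(2K)$.

**Setting 2.** Keep this $G_i$, and let $\beta=\kappa^{-2A-1}$. At each dishonest point $x_t$, the oracle returns $g_t$ with probability $\beta$, and otherwise returns

$$G_i(x_t)-\frac\beta{1-\beta}\big(g_t-G_i(x_t)\big).$$

Elsewhere it is exact. This is well defined because equal queries received equal answers. The oracle is unbiased, with variance at most $338\beta d^2\le\kappa^{-2A}$.

The failing transcript occurs with probability at least $\beta^{2KT/d}$. Hence

$$T\ge\frac{\ell d}{2K(2A+1)\ln\kappa}.$$

In both settings, the stated bound follows from the choice of $d$ and $K$.

**Gaussian Noise.** By Gaussian concentration, with probability $1-e^{-\ell}$ the first $O(\kappa)$ errors all have norm at most $\tau=1/10$. Run extragradient with $\eta=1/(2L)$: set $y=z-\eta g'$ and $z^+=z-\eta g$, where $g'$ and $g$ are the answers at $z$ and $y$. Then

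$$\|z^+-x^*\|^2=\|z-x^*\|^2-2\eta\langle g,y-x^*\rangle+\eta^2\|g-g'\|^2-\eta^2\|g'\|^2.$$

We have $2\langle g,y-x^*\rangle\ge\|y-x^*\|^2-\tau^2$ and $\|g-g'\|^2\le\frac12\|g'\|^2+8\tau^2$. Therefore

$$\|z^+-x^*\|^2\le(1-\eta/2)\|z-x^*\|^2+5\eta\tau^2.$$

After $O(\kappa)$ steps, the squared error is at most $1/10+10\tau^2<1/4$. ∎

## Appendix F. Proof of Theorem 5

**Part (a).** Let $\mathcal D=\frac12(\|U(0)\|^2-\|U(h)\|^2)$, and put

$$E_j=2^j\int_0^h\|\dot U^{(j)}\|^2\,d\tau\qquad(0\le j\le m).$$

For $j\ge1$, we have $\dot U^{(j)}=2^{-j}(U^{(0)}-U^{(j)})$. Integrating (3) therefore gives $\sum_{j\ge1}E_j\le m\mathcal D$ and $E_0\le2\mathcal D$.

Let $f_j=U^{(j-1)}-U^{(j)}$ for $1\le j\le m$. Writing $f_j=(U^{(0)}-U^{(j)})-(U^{(0)}-U^{(j-1)})$ for the first bound, we get

$$\int_0^h\|f_j\|^2\le2^{j+1}(E_j+E_{j-1}),\qquad\int_0^h\|\dot f_j\|^2\le2^{2-j}(E_j+E_{j-1}).$$

Every $C^1$ curve $f$ satisfies

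$$\|f(h)-f(0)\|^2\le4\|f\|_{L^2}\|\dot f\|_{L^2}.$$

To see this, project onto the direction of $f(h)-f(0)$ and use $\int_a^b|x|\,dx\ge(b-a)^2/4$.

When we apply this to $f_j$, the factors $2^{\pm j}$ cancel:

$$\|f_j(h)-f_j(0)\|^2\le12(E_j+E_{j-1}).$$

Cauchy–Schwarz and $h\le2^m$ give $\|U^{(m)}(h)-U^{(m)}(0)\|^2\le E_m$. Since $U^{(i)}=U^{(m)}+\sum_{j>i}f_j$, every component satisfies

$$\|U^{(i)}(h)-U^{(i)}(0)\|^2\le24(m+1)\sum_{j=0}^mE_j\le72m^2\mathcal D.$$

The weights in the lifted norm sum to two, which proves (a).

**Part (b).** Let $d_h(X)=\|\Phi_hX-X\|$, a $2$-Lipschitz function. Put $a=\Phi_hX-X$ and $b=\Phi_{2h}X-\Phi_hX$. Applying (a) to the trajectories from $\Phi_hX$ and $X$ gives

$$(\|a\|+\|b\|)^2-\|a+b\|^2\le\|a-b\|^2\le72m^2(\|a\|^2-\|b\|^2).$$

Hence $\|a\|+\|b\|-\|a+b\|\le72m^2(\|a\|-\|b\|)$. Adding $\|a\|-\|b\|\ge0$ yields

$$2d_h(X)-d_{2h}(X)\le73m^2\big(d_h(X)-d_h(\Phi_hX)\big).\tag{21}$$

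With $h$ ranging over the $m+1$ scales $2^{-1},1,\dots,2^{m-1}$, define

$$\Psi(X)=73m^2\sum_h\frac1h\int_0^hd_h(\Phi_\tau X)\,d\tau.$$

This function is nonnegative and vanishes at $X^\circ$. Its Lipschitz constant is at most $146m^2(m+1)\le219m^3$. By (21), its derivative along the flow is bounded by a telescoping sum:

$$-\frac d{d\tau}\Big|_{\tau=0}\Psi(\Phi_\tau X)\ge2\sum_h\Big(\frac{d_h(X)}h-\frac{d_{2h}(X)}{2h}\Big)=4d_{1/2}(X)-2^{1-m}d_{2^m}(X).$$

By (4), $d_{1/2}(X)\ge\|B(X)\|/4$. By nonexpansiveness, $d_{2^m}(X)\le2\|X-X^\circ\|$. This proves (b). ∎
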